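# Convex combinations of the trajectory that make the Arrow–Hurwicz method converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The golden ratio primal-dual algorithm (GRPDA) of Chang and Yang repairs the Arrow–Hurwicz method by centering the primal proximal step at a geometrically weighted average of all past iterates. We ask which averages $z_n=\sum_{k\ge1}w_kx_{n-k}$ can play this role, and give a complete answer. The method converges on all structured convex problems, for small enough step sizes, if and only if the weights have finite mean, their support has greatest common divisor one, and $w_1<1$. The $\mathcal O(1/N)$ ergodic rate then holds as well. If the weights are also nonincreasing, the single condition $\tau\sigma\|K\|^2<2$ suffices, and the constant $2$ is optimal. In particular, GRPDA converges under this condition for every $\psi>1$. The widest published range we know is $\psi<1+\sqrt3$, with a step size bound below $1.66$. Finally, under an error bound with constant $\kappa$, a fixed mixture of two geometric averages needs $\mathcal O(\kappa\log(1/\varepsilon))$ iterations without restarts, whereas a single geometric average needs order $\kappa^2\log(1/\varepsilon)$ in the worst case.

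**Keywords.** Saddle point problem · primal-dual algorithm · golden ratio · convex combination · step size · Zames–Falb multiplier

**Mathematics Subject Classification.** 49M29 · 65K10 · 90C25

## 1 Introduction

Let $f:\mathbb R^p\to(-\infty,+\infty]$ and $g:\mathbb R^q\to(-\infty,+\infty]$ be closed proper convex functions, and let $K\in\mathbb R^{p\times q}$. We study the problem $\min_x f(Kx)+g(x)$ through its saddle point form
$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ \mathcal L(x,y):=g(x)+\langle Kx,y\rangle-f^*(y),\tag{1}$$
where $f^*$ is the conjugate of $f$. Linear programs, LASSO and matrix games all have this form. Below we fix the notation, recall the algorithms that lead to our question, and state our results.

### 1.1 Notation and assumptions

We write $L=\|K\|$ and $t_+=\max\{t,0\}$. The proximal mapping of $h$ is $\operatorname{Prox}_h$, and the indicator function of a set $B$ is $\iota_B$. The set $\mathcal S$ of saddle points of (1) is the zero set of
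$$\mathcal T(x,y):=(\partial g(x)+K^\top y)\times(\partial f^*(y)-Kx).$$

**Assumption 1.1.** The set $\mathcal S$ is nonempty.

Our convergence proofs need no constraint qualification. Our counterexamples for (1) nevertheless satisfy the relative interior condition assumed in [1].

By *weights* we mean a sequence $w=(w_k)_{k\ge1}$ with $w_k\ge0$ and $\sum_kw_k=1$. For $j\ge0$ and complex $|\lambda|\le1$, put
$$W_j=\sum_{k>j}w_k,\qquad m=\sum_{k\ge1}kw_k=\sum_{j\ge0}W_j,\qquad A(\lambda)=1-\sum_{k\ge1}w_k\lambda^k.$$
If $m<\infty$, then $A(\lambda)=(1-\lambda)\sum_jW_j\lambda^j$, so $|A(\lambda)|\le m|1-\lambda|$. The weights are *aperiodic* if $\gcd\{k:w_k>0\}=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 1.2 Related algorithms

The Arrow–Hurwicz method [2] is
$$x_n=\operatorname{Prox}_{\tau g}(x_{n-1}-\tau K^\top y_{n-1}),\qquad y_n=\operatorname{Prox}_{\sigma f^*}(y_{n-1}+\sigma Kx_n).\tag{2}$$
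Its iterates need not converge, however small the step sizes $\tau,\sigma>0$ are, although its ergodic averages do converge on matrix games [3]. The usual remedy is the extrapolation step of Chambolle and Pock [4], whose parameter range was enlarged in [5, 6].

Building on Malitsky's golden ratio algorithm [7], Chang and Yang [1] found another remedy. They replace $x_{n-1}$ in (2) by
$$z_n=\tfrac{\psi-1}{\psi}x_{n-1}+\tfrac1\psi z_{n-1},\qquad z_0=x_0,\tag{3}$$
and prove convergence for $1<\psi\le\frac{1+\sqrt5}2$ and $\tau\sigma L^2<\psi$. In [8] they relax this to
$$1<\psi<1+\sqrt3,\qquad \tau\sigma L^2<\frac{\psi(2+2\psi-\psi^2)}{1+\psi}.\tag{4}$$
The last bound is at most $4(\sqrt2-1)<1.66$. The variants with linesearch or adaptive steps [9, 10, 11] keep the recursion (3), and their proofs depend on its algebra.

Other averages appear in neighboring settings. Averaging the last two iterates is known as negative momentum, which has been analyzed for unconstrained bilinear games [12] and for smooth convex-concave problems [13]. Mixtures of past iterates are combined with extrapolation in [14]. General averages of an orbit go back to Mann [15]. That theory (see [16]) applies a quasi-nonexpansive operator to the average, and no such operator is available here; see Remark 4.1.

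Chang and Yang present the averaging of the whole trajectory as the distinguishing feature of their method. Yet (3) is only one such average, with weights $w_k=(\psi-1)\psi^{-k}$. This suggests a question that, to our knowledge, has not been studied: *which weights make (2) converge, with what step sizes, and does the choice matter?*

### 1.3 Contributions

- We show that weights $w$ give a convergent method for small step sizes if and only if
$$m<\infty,\qquad w\text{ is aperiodic},\qquad w_1<1\tag{5}$$
(Theorem 4.1). The first two conditions are those under which a renewal sequence has a positive limit [17]. The third excludes only the method (2) itself.
- For nonincreasing weights with $m<\infty$ and $w_1<1$, we prove convergence and the $\mathcal O(1/N)$ ergodic rate whenever $\tau\sigma L^2<2$, and we show that $2$ is optimal (Theorem 5.1). This covers sliding windows of every length $\ell\ge2$ and GRPDA for every $\psi>1$. It strictly contains the region (4).
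- Under an error bound, we give weights that reduce the dependence on the condition number from quadratic to linear (Theorem 6.1).

Our main tool is the multiplier method of Zames and Falb [18], in the discrete form of Willems and Brockett [19]. Its use for optimization algorithms was developed in [20]. Facts 2.1 and 2.2, and the truncation device in Lemma 3.2, come from that theory. We construct multipliers that serve whole classes of weights, and use them without smoothness or strong convexity.

### 1.4 Organization

Section 2 recalls the multiplier tools. Section 3 introduces the algorithm and proves that (5) is sufficient, and Section 4 proves that it is necessary. Section 5 gives sharp step sizes in two special cases. Section 6 treats acceleration, and Section 7 concludes.

## 2 Preliminaries

An absolutely convergent real series $M(\lambda)=\sum_{k\in\mathbb Z}M_k\lambda^k$ acts on sequences by $(M\eta)_n=\sum_kM_k\eta_{n-k}$. It is *causal* if $M_k=0$ for $k<0$. For sequences we write $\langle\xi,\eta\rangle=\sum_{n\in\mathbb Z}\langle\xi_n,\eta_n\rangle$ and $(\Delta\xi)_n=\xi_n-\xi_{n-1}$.

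We call $M$ a *multiplier* if $M_k\le0$ for all $k\ne0$ and $M(1)>0$.

**Fact 2.1.** Let $h$ be convex and Lipschitz with $h(0)=0$. Let $\xi\in\ell^1(\mathbb Z)$ and $\eta_n\in\partial h(\xi_n)$ for all $n$. Then $\langle\xi,M\eta\rangle\ge M(1)\langle\xi,\eta\rangle$ for every multiplier $M$.

*Proof.* The difference of the two sides is $\sum_{k\ne0}|M_k|\sum_n\langle\xi_n-\xi_{n+k},\eta_n\rangle$. Each inner sum is at least $\sum_n(h(\xi_n)-h(\xi_{n+k}))=0$. ∎

**Fact 2.2.** Every multiplier factors as $M(\lambda)=M^+(\lambda)M^-(1/\lambda)$, where $M^\pm$ and $1/M^\pm$ are causal, real and absolutely convergent.

*Proof.* The coefficients of $1-M/M_0$ have $\ell^1$ norm below one. The logarithmic series therefore gives $\log M=\sum_kl_k\lambda^k$ with real summable $l_k$. Take $M^+=\exp\sum_{k\ge0}l_k\lambda^k$ and $M^-=\exp\sum_{k>0}l_{-k}\lambda^k$. ∎

For $(\bar x,\bar y)\in\mathcal S$, the two parts of the primal-dual gap function, centered at $(\bar x,\bar y)$, are
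$$G_1(x)=g(\bar x+x)-g(\bar x)+\langle K^\top\bar y,x\rangle,\qquad G_2(y)=f^*(\bar y+y)-f^*(\bar y)-\langle K\bar x,y\rangle.$$
Both are convex and nonnegative, and both vanish at $0$.

## 3 Primal-dual algorithm with general weights

### 3.1 The algorithm

**Algorithm 3.1** (primal-dual algorithm with weights $w$).

*Step 0.* Choose $\tau,\sigma>0$ and $(x_0,y_0)$. Set $x_j=x_0$ for $j<0$, and set $n=1$.

*Step 1.* Compute
$$z_n=\sum_{k\ge1}w_kx_{n-k},\qquad x_n=\operatorname{Prox}_{\tau g}(z_n-\tau K^\top y_{n-1}),\qquad y_n=\operatorname{Prox}_{\sigma f^*}(y_{n-1}+\sigma Kx_n).\tag{6}$$

*Step 2.* Increase $n$ by one and go to Step 1.

The *threshold* $s^*(w)$ is the supremum of the numbers $s\ge0$ with the following property: on every problem satisfying Assumption 1.1, from every starting point, $(x_n,y_n)$ converges to a point of $\mathcal S$ whenever $\tau\sigma L^2<s$.

Passing to the variables $x/\sqrt\tau$ and $y/\sqrt\sigma$ makes both step sizes equal to one and replaces $K$ by $\sqrt{\tau\sigma}K$. **From now on we take $\tau=\sigma=1$**, unless the step sizes are displayed.

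### 3.2 Connection with a feedback system

The optimality conditions of (6) are
$$u_n:=z_n-x_n-K^\top y_{n-1}\in\partial g(x_n),\qquad v_n:=y_{n-1}-y_n+Kx_n\in\partial f^*(y_n).$$
Hence
$$r_n:=(u_n+K^\top y_n,\ v_n-Kx_n)=\big(z_n-x_n+K^\top(y_n-y_{n-1}),\ y_{n-1}-y_n\big)\in\mathcal T(x_n,y_n).\tag{7}$$

In this subsection and in Lemma 3.2 we allow an arbitrary bounded history $(x_j)_{j\le0}$. Fix $(\bar x,\bar y)\in\mathcal S$. For $n\ge1$ put
$$\xi_n=(\xi^1_n,\xi_n^2)=(x_n-\bar x,\ y_n-\bar y),\qquad \eta_n=(\eta_n^1,\eta_n^2)=(u_n+K^\top\bar y,\ v_n-K\bar x),$$
and for $n\le0$ put $\xi_n=\eta_n=0$. Then $\eta_n^i\in\partial G_i(\xi^i_n)$ for all $n$, and
$$\eta=\chi-H\xi,\qquad H(\lambda)=\begin{pmatrix}A(\lambda)I&\lambda K^\top\\-K&(1-\lambda)I\end{pmatrix}.\tag{8}$$
The sequence $\chi$ carries the initial data. It vanishes for $n\le0$, and for $n\ge1$,
$$\chi_n=\Big(\sum_{k\ge n}w_k(x_{n-k}-\bar x),\ 0\Big)+\mathbf 1_{\{n=1\}}\big(-K^\top(y_0-\bar y),\ y_0-\bar y\big).$$
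Therefore
$$\sum_n\|\chi_n\|\le R:=\sum_{j\ge0}W_j\|x_{-j}-\bar x\|+(1+L)\|y_0-\bar y\|.\tag{9}$$

Let $\omega\in(0,\pi]$, $\lambda=e^{-i\omega}$ and $\delta=|1-\lambda|=2\sin(\omega/2)$. Given a series $M$, define real functions $\alpha,\beta,P,Q$ of $\omega$ by
$$e^{-i\omega/2}M(\lambda)=\alpha-i\beta,\qquad \delta e^{i\omega/2}A(\lambda)=P+iQ.$$
Since $1-\lambda=i\delta e^{-i\omega/2}$, we have
$$\operatorname{Re}(MA)=\frac{\alpha P+\beta Q}{\delta},\qquad \operatorname{Re}\big((1-\lambda)M\big)=\beta\delta,\qquad |\overline{\lambda M}-M|=2|\beta|.\tag{10}$$

We say that a multiplier $M$ *certifies* $s>0$ if, for some $c>0$,
$$\beta\ge0\quad\text{and}\quad \alpha P+\beta(Q-s)\ge c\,\omega^3\qquad\text{on }(0,\pi].\tag{11}$$
This scalar condition depends only on $w$, $M$ and $s$.

### 3.3 Convergence results

**Lemma 3.1.** Let $m<\infty$, let $M$ certify $s$, and let $L^2\le s$. For small $\epsilon>0$, put $M^{(1)}=M+\epsilon(1-\lambda)$, $M^{(2)}=M+\epsilon(1-\lambda^{-1})$ and $\mathbf M=\operatorname{diag}(M^{(1)}I,M^{(2)}I)$. Then $M^{(1)}$ and $M^{(2)}$ are multipliers, and
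$$\operatorname{Re}\big(\zeta^*\mathbf M(\lambda)H(\lambda)\zeta\big)\ge\frac\epsilon2|1-\lambda|^2\|\zeta\|^2\qquad(|\lambda|=1,\ \zeta\in\mathbb C^{q+p}).$$

*Proof.* The first claim is clear. By conjugation and continuity, it suffices to prove the second for $\omega\in(0,\pi]$. For $\zeta=(x,y)$, the left side equals
$$\operatorname{Re}(M^{(1)}A)\|x\|^2+\operatorname{Re}\big((1-\lambda)M^{(2)}\big)\|y\|^2+\operatorname{Re}\big((\overline{\lambda M^{(1)}}-M^{(2)})\,y^*Kx\big).$$
The terms in $\epsilon$ contribute $\epsilon\operatorname{Re}((1-\lambda)A)\ge-\epsilon m\delta^2$, $\epsilon\delta^2$ and $-\epsilon(1-\bar\lambda)^2$ to the three coefficients, respectively. By (10), the expression is at least
$$\frac{\alpha P+\beta(Q-L^2)}{\delta}\|x\|^2+\frac\beta\delta\big(L\|x\|-\delta\|y\|\big)^2+\epsilon\delta^2\big(\|y\|^2-L\|x\|\|y\|-m\|x\|^2\big).$$
By (11) and $\delta\le\omega$, this is at least $\delta^2\big[(c-\epsilon m-\epsilon s/2)\|x\|^2+\frac\epsilon2\|y\|^2\big]$. The claim follows for small $\epsilon$. ∎

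**Lemma 3.2.** Under the hypotheses of Lemma 3.1, there is a constant $C$, depending only on $w$, $M$ and $s$, such that
$$\sup_n\|\xi_n\|^2+\sum_{n\ge1}\|\xi_n-\xi_{n-1}\|^2+\sum_{n\ge1}\langle\xi_n,\eta_n\rangle\le CR^2.$$
Each term of the last sum is nonnegative.

*Proof.* Apply Fact 2.2 to both blocks to write $\mathbf M(\lambda)=\mathbf M^+(\lambda)\mathbf M^-(1/\lambda)$. Put $\zeta=\mathbf M^-\xi$, each entry of which is a finite sum, and let $Z_N=\max_{n\le N}\|\zeta_n\|$.

Fix $N\ge1$. Let $\tilde\zeta$ equal $\zeta$ for $n\le N$ and vanish for $n>N$. Put $\tilde\xi=(\mathbf M^-)^{-1}\tilde\zeta$. Then $\tilde\xi\in\ell^1$, and causality gives $\tilde\xi_n=\xi_n$ for $n\le N$.

For $i=1,2$, define the convex Lipschitz function
$$\tilde G_i(\cdot)=\max\Big\{0,\ \max_{1\le n\le N}\big[G_i(\xi_n^i)+\langle\eta^i_n,\cdot-\xi_n^i\rangle\big]\Big\}.$$
We have $0\le\tilde G_i\le G_i$, with equality in the second inequality at $0,\xi^i_1,\dots,\xi^i_N$. Hence $\eta_n^i\in\partial\tilde G_i(\xi^i_n)$ for all $n\le N$. Put $\tilde\eta_n=\eta_n$ for $n\le N$, and choose any $\tilde\eta_n^i\in\partial\tilde G_i(\tilde\xi^i_n)$ for $n>N$.

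The subgradient inequality at $0$ gives $\langle\tilde\xi_n,\tilde\eta_n\rangle\ge0$ for all $n$. So Fact 2.1, applied to each block, yields
$$M(1)\sum_{n=1}^N\langle\xi_n,\eta_n\rangle\le\langle\tilde\xi,\mathbf M\tilde\eta\rangle=\langle\tilde\zeta,\mathbf M^+\tilde\eta\rangle.$$
The last expression involves $\tilde\eta_n$ only for $n\le N$. For these $n$, (8) gives $\tilde\eta_n=(\chi-H\tilde\xi)_n$. The expression therefore equals
$$\langle\tilde\zeta,\mathbf M^+\chi\rangle-\langle\tilde\xi,\mathbf MH\tilde\xi\rangle.$$
By (9), Parseval's identity and Lemma 3.1, we obtain
$$M(1)\sum_{n=1}^N\langle\xi_n,\eta_n\rangle+\frac\epsilon2\|\Delta\tilde\xi\|_{\ell^2}^2\le CRZ_N.\tag{12}$$

Now $-\zeta_N=(\Delta\tilde\zeta)_{N+1}=(\mathbf M^-\Delta\tilde\xi)_{N+1}$, so (12) gives $\|\zeta_N\|^2\le CRZ_N$. This holds for every $N$, and $Z_N$ is nondecreasing. Hence $Z_N^2\le CRZ_N$, that is, $Z_N\le CR$. This bounds $\xi=(\mathbf M^-)^{-1}\zeta$. Inserting the same bound in (12) and letting $N\to\infty$ bounds the two sums. ∎

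**Theorem 3.1.** If $m<\infty$ and some multiplier certifies $s$, then $s^*(w)\ge s$.

*Proof.* Let $L^2\le s$. By Lemma 3.2 the iterates are bounded, and their successive differences tend to zero. By dominated convergence,
$$x_n-z_n=\sum_{j\ge0}W_j(x_{n-j}-x_{n-j-1})\to0.\tag{13}$$
Thus $r_n\to0$. Take a subsequence $(x_{n_k},y_{n_k})\to(x^*,y^*)$. The graph of $\mathcal T$ is closed, so $(x^*,y^*)\in\mathcal S$.

Apply Lemma 3.2 to the trajectory shifted by $n_k$, with $(\bar x,\bar y)=(x^*,y^*)$. This gives
$$\sup_{n>n_k}\|(x_n,y_n)-(x^*,y^*)\|\le C\Big(\sum_{j\ge0}W_j\|x_{n_k-j}-x^*\|+\|y_{n_k}-y^*\|\Big).$$
For each fixed $j$ we have $x_{n_k-j}\to x^*$. Since $\sum_jW_j<\infty$, the right side tends to zero as $k\to\infty$. ∎

**Theorem 3.2.** If $w$ satisfies (5), then some multiplier certifies some $s>0$. Consequently $s^*(w)>0$.

*Proof.* We have $\operatorname{Re}A=\sum_kw_k(1-\cos k\omega)$ and $|\operatorname{Im}A|\le m\omega$. Since $w_1<1$, Fatou's lemma gives
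$$\liminf_{\omega\to0}\frac{\operatorname{Re}A}{\omega^2}\ge\frac12\sum_kk^2w_k>\frac m2.$$
Choose $\gamma>m/2$ and $\omega_0>0$ such that $\operatorname{Re}A\ge\gamma\omega^2$ on $(0,\omega_0]$. By aperiodicity, $\operatorname{Re}A$ has a positive minimum on $[\omega_0,\pi]$.

For an integer $j\ge1$, put $h=1/(2j+1)$ and $M=1-h\lambda^j$. Since $|\operatorname{Im}M|\le\min\{h,\omega/2\}$,
$$\operatorname{Re}(MA)\ge(1-h)\operatorname{Re}A-m\omega\min\{h,\omega/2\}.$$
Use the bound $\omega/2$ on $(0,\omega_0]$ and the bound $h$ on $[\omega_0,\pi]$. For large $j$ we get $\operatorname{Re}(MA)\ge c\omega^2$ on $(0,\pi]$. By (10), $\alpha P+\beta Q\ge c\omega^3$.

Fix such a $j$. We have
$$\beta=\sin\frac\omega2-\frac1{2j+1}\sin\frac{(2j+1)\omega}2.$$
The inequality $|\sin nt|\le n|\sin t|$ and Taylor's formula give $0\le\beta\le C\omega^3$. Thus (11) holds for small $s>0$. ∎

### 3.4 Ergodic convergence rate

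**Theorem 3.3.** Assume the hypotheses of Lemma 3.1. Let $X_N=\frac1N\sum_{n=1}^Nx_n$, $Y_N=\frac1N\sum_{n=1}^Ny_n$ and $R_0=\|(x_0,y_0)-(\bar x,\bar y)\|$. Then, for all $(x,y)\in\operatorname{dom}g\times\operatorname{dom}f^*$,
$$\mathcal L(X_N,y)-\mathcal L(x,Y_N)\le\frac{CR_0}{N}\big(R_0+\|(x,y)-(\bar x,\bar y)\|\big),$$
where $C$ depends only on $w$, $M$ and $s$.

*Proof.* The terms involving $K$ cancel in $\langle r_n-\eta_n,\xi_n\rangle$, so $\langle r_n,\xi_n\rangle=\langle\eta_n,\xi_n\rangle$. By (7) and convexity,
$$\mathcal L(x_n,y)-\mathcal L(x,y_n)\le\langle\eta_n,\xi_n\rangle+\langle r_n,(\bar x-x,\bar y-y)\rangle.$$
By (7) and the identity in (13), the sum $\sum_{n=1}^Nr_n$ telescopes. By Lemma 3.2 its norm is at most $CR_0$. Sum the last display over $n$, and apply Lemma 3.2 and Jensen's inequality. ∎

## 4 Necessity of the conditions

We first use a linear example.

**Lemma 4.1.** Let $m<\infty$ and $s>0$. Suppose that $D_s(\lambda):=(1-\lambda)A(\lambda)+s\lambda$ has a zero in the closed unit disc. Then Algorithm 3.1 does not converge to a saddle point for $p=q=1$, $g=0$, $f=\iota_{\{0\}}$, $K=\sqrt s$ and $(x_0,y_0)=(0,1)$. In particular,
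$$s^*(w)\le4\sum_{k\text{ odd}}w_k.\tag{14}$$

*Proof.* Suppose the iterates tend to the unique saddle point $(0,0)$. In the open unit disc, the series $X=\sum_{n\ge1}x_n\lambda^n$ and $Y=\sum_{n\ge0}y_n\lambda^n$ satisfy $AX=-\sqrt s\lambda Y$ and $(1-\lambda)Y=1+\sqrt sX$. Hence
$$D_s(\lambda)X(\lambda)=-\sqrt s\,\lambda.\tag{15}$$
Since $D_s(0)=1$, this excludes zeros in the open disc.

The function $D_s$ is Lipschitz on the closed disc. A zero $\lambda_0$ on the circle would thus give $|X(t\lambda_0)|\ge c/(1-t)$ as $t\uparrow1$. This is impossible when $x_n\to0$.

Finally, if $s\ge4\sum_{k\text{ odd}}w_k$, then $D_s(-1)\le0<D_s(0)$, so $D_s$ has a zero in $[-1,0)$. ∎

The necessity of a finite mean requires a nonlinear example. The primal iterate will cross infinitely many pieces of a convex function. It crosses each one so slowly that the dual iterate is pushed from one end of its domain to the other.

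**Lemma 4.2.** Let $m=\infty$ and $0<L<1$. There are finite convex functions $g$ on $\mathbb R^2$ and $f$ on $\mathbb R$, and a matrix $K$ of norm $L$, such that $\mathcal S\ne\emptyset$ and Algorithm 3.1 diverges from some starting point.

*Proof.* Let $a_i=2^{-i}$ and $\epsilon_0=1$. Positive numbers $\epsilon_i\le\epsilon_{i-1}/4$ will be chosen inductively.

Let $h_\pm:\mathbb R\to\mathbb R$ be continuous and vanish on $(-\infty,0]$. Give them slope $\epsilon_i(2\pm(-1)^i)$ on $(a_{i+1},a_i)$ for $i\ge1$, and slope $2\pm1$ on $(a_1,\infty)$. The slopes increase from left to right, so $h_\pm$ are convex. The function $\vartheta=(h_+-h_-)/2$ satisfies
$$(-1)^i\vartheta(t)\ge\frac{\epsilon_ia_i}4-\frac{\epsilon_{i+1}a_i}2\ge\frac{\epsilon_ia_i}8\qquad\text{for }t\in[\tfrac34a_i,a_i].\tag{16}$$

Write $x=(\rho,t)$, and set
$$g(\rho,t)=\max\{h_+(t)-\rho,\ h_-(t)+\rho\},\qquad Kx=L\rho,\qquad f=|\cdot|.$$
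Then $g\ge0=g(0,0)$ and $f^*=\iota_{[-1,1]}$, so the origin is a saddle point. Start from $x_0=(0,1)$ and $y_0=0$.

The second coordinate obeys $t_n=\sum_kw_kt_{n-k}-\gamma_n$, where $\gamma_n\ge0$ is a convex combination of subgradients of $h_\pm$ at $t_n$. Thus $t_n\le1$ for all $n$, and for $i\ge1$,
$$\gamma_n\ge\epsilon_{i-1}\ \text{ if }t_n>a_i,\qquad\gamma_n\le3\epsilon_i\ \text{ if }t_n<a_i.$$

*Upper bound on $t_n$.* The numbers $t_n^+=(t_n-a_i)_+\le1$ satisfy
$$t_n^+\le\Big(\sum_kw_kt^+_{n-k}-\epsilon_{i-1}\Big)_+.$$
Choose $J\ge1$ with $W_J\le\epsilon_{i-1}/2$. Induction on $j$ gives $t_n^+\le(1-j\epsilon_{i-1}/2)_+$ for $n>jJ$. Hence $t_n\le a_i$ for $n>T_i:=J\lceil2/\epsilon_{i-1}\rceil$. The number $T_i$ depends only on $w$ and $\epsilon_{i-1}$, and $T_i\to\infty$.

*Lower bound on $t_n$.* Since $m=\infty$, there is an integer $J_i$ with
$$m_i:=\sum_kw_k\min\{k,J_i\}\ge\frac{384}{La_i^2}.$$
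The numbers $t_n^-=(a_i-t_n)_+$ vanish for $n\le0$ and satisfy $t_n^-\le\sum_kw_kt^-_{n-k}+3\epsilon_i$. For $n\ge1$ we have $\sum_kw_k(n-k+J_i)_+\le n+J_i-m_i$. Induction on $n$ therefore gives $t_n^-\le3\epsilon_i(n+J_i)_+/m_i$. Hence $t_n\ge\frac34a_i$ whenever $n+J_i\le m_ia_i/(12\epsilon_i)$.

*Choice of $\epsilon_i$.* Take $\epsilon_i\le\epsilon_{i-1}/4$ so small that $T_i+J_i+1\le m_ia_i/(24\epsilon_i)$. Then $t_n\in[\frac34a_i,a_i]$ on a block $I_i$ of at least $m_ia_i/(24\epsilon_i)$ consecutive indices following $T_i$. By (16), all $\vartheta(t_n)$ with $n\in I_i$ have sign $(-1)^i$, and
$$\sum_{n\in I_i}L|\vartheta(t_n)|\ge\frac{Lm_ia_i^2}{192}\ge2.\tag{17}$$

Suppose now that the iterates converge. Then $z_n-x_n\to0$, so the first coordinate of $u_n$ has modulus at most $L+o(1)<1$. Both terms in the maximum defining $g$ must then be active at $x_n$. That is, $\rho_n=\vartheta(t_n)$ for large $n$.

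The point $y_n$ is the projection of $y_{n-1}+L\rho_n$ onto $[-1,1]$. By (17), $y_n=(-1)^i$ at the last index of $I_i$ for all large $i$. This contradicts convergence. ∎

**Theorem 4.1.** We have $s^*(w)>0$ if and only if $m<\infty$, $w$ is aperiodic and $w_1<1$.

*Proof.* Sufficiency is Theorem 3.2. If $m=\infty$, then $s^*(w)=0$ by Lemma 4.2. So assume $m<\infty$.

If $w_1=1$, then $D_s=(1-\lambda)^2+s\lambda$. Its roots have product one, so Lemma 4.1 applies for every $s>0$.

If the support of $w$ lies in $d\mathbb Z$ with $d\ge2$, put $\lambda_0=e^{2\pi i/d}$. Then $A(\lambda_0\lambda)=A(\lambda)$. For $\zeta$ in a compact subset of $\{\operatorname{Re}\zeta>0\}$ and small $s$, the point $\lambda_0(1-s\zeta)$ lies in the open unit disc. Uniformly on such sets,
$$s^{-1}D_s\big(\lambda_0(1-s\zeta)\big)\to(1-\lambda_0)m\zeta+\lambda_0\qquad(s\downarrow0).$$
The limit vanishes at $\zeta=1/(m(1-\bar\lambda_0))$, whose real part is $1/(2m)>0$. By Hurwitz's theorem, $D_s$ has a zero in the open disc for all small $s$. Lemma 4.1 gives $s^*(w)=0$. ∎

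**Remark 4.1.** Convergence depends on $\partial g$ being a subdifferential. For general monotone operators, no weights and no step sizes work.

To see this, identify $\mathbb R^2$ with $\mathbb C$, take $f^*=0$ and $K=\sqrt sI$, and replace $\partial g$ by the monotone map $x\mapsto ibx$ with $b$ real. From $(x_0,y_0)=(0,1)$, bounded iterates would satisfy (15) with $D_s$ replaced by $(1-\lambda)(\Theta+ib)$, where $\Theta=A+s\lambda/(1-\lambda)$. We have $\Theta(0)=1$. On the unit circle, $\operatorname{Re}\Theta=\operatorname{Re}A-s/2$, which is negative near $\lambda=1$. So $\operatorname{Re}\Theta$ vanishes at some nonzero interior point, and a suitable $b$ makes $\Theta+ib$ vanish there. The iterates are then unbounded.

This would conflict with the firm nonexpansiveness asserted in Theorem 5.1 of the arXiv version of [1]. The proof of that statement bounds a spectral radius rather than a norm. For equality constraints, the matrix in question maps $(0,0,y)$ to $(0,-\tau K^\top y,y)$, so it is not nonexpansive. We do not use that theorem.

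## 5 Sharp step sizes for two special cases

### 5.1 Nonincreasing weights

One series will handle all nonincreasing weights at once. Define a continuous function $M_\star$ on the unit circle by $M_\star(\bar\lambda)=\overline{M_\star(\lambda)}$ and, for $\omega\in[0,\pi]$,
$$M_\star(e^{-i\omega})=e^{i\omega/2}(\alpha_\star-i\beta_\star),\qquad\alpha_\star=\sin\omega,\qquad\beta_\star=\sqrt2\,(-\cos\omega)_+.$$

**Lemma 5.1.** The Fourier coefficients $M_{\star,k}$ are real and summable, $M_{\star,k}\le0$ for $k\ne0$, and $M_\star(1)=0$.

*Proof.* With $\nu=k+\frac12$, we compute
$$\pi M_{\star,k}=\int_0^\pi\sin\omega\cos\nu\omega\,d\omega-\sqrt2\int_{\pi/2}^\pi\cos\omega\sin\nu\omega\,d\omega=\frac{1+\sqrt2\sin(\nu\pi/2)}{1-\nu^2}.$$
The numerator equals $2$ for $k\equiv0,1\pmod4$ and $0$ otherwise. The denominator is negative unless $k\in\{0,-1\}$, and the numerator vanishes at $k=-1$. The value $M_\star(1)=0$ follows from the definition. ∎

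**Theorem 5.1.** Let $w$ be nonincreasing, with $m<\infty$ and $w_1<1$. Whenever $\tau\sigma L^2<2$, Algorithm 3.1 converges to a saddle point and has the ergodic rate of Theorem 3.3. Moreover:

1. If $w_{2k-1}=w_{2k}$ for all $k$, as for a sliding window of even length, then $s^*(w)=2$.
2. GRPDA converges for every $\psi>1$ when $\tau\sigma L^2<2$, and no larger constant is valid for all $\psi>1$.

*Proof.* We show that every $s\in(0,2)$ is certified.

Put $\mu_\ell=\ell(w_\ell-w_{\ell+1})\ge0$. Then $\sum_\ell\mu_\ell=1$, and $w$ is the mixture of the uniform weights on $\{1,\dots,\ell\}$ with coefficients $\mu_\ell$. Since $\mu_1\le w_1<1$, some $\mu_\ell$ with $\ell\ge2$ is positive. Summing a geometric progression gives $P=\sum_\ell\mu_\ell P_\ell$ and $Q=\sum_\ell\mu_\ell Q_\ell$, where
$$P_\ell=\sin\omega-\frac{\sin\ell\omega}{\ell}\ge0,\qquad Q_\ell=1-\cos\omega+\frac{1-\cos\ell\omega}{\ell}\ge0.$$
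For $\ell\ge2$, $P_\ell$ is positive on $(0,\pi)$, and $P_\ell\sim(\ell^2-1)\omega^3/6$ as $\omega\to0$.

Let $S_\ell=\alpha_\star P_\ell+\beta_\star(Q_\ell-2)$. On $(0,\pi/2]$ we have $S_\ell=P_\ell\sin\omega$. This is nonnegative, and it is positive for $\ell\ge2$.

On $(\pi/2,\pi]$, put $t=-\cos\omega\in(0,1]$. Then $S_1=2\sqrt2\,t^2\ge0$, and in general
$$S_\ell=1-t^2-\sqrt2\,t(1-t)-\frac{\alpha_\star\sin\ell\omega+\beta_\star\cos\ell\omega-\beta_\star}{\ell}.$$
By the Cauchy–Schwarz inequality, the last numerator is at most
$$\sqrt{1+t^2}-\sqrt2\,t=\frac{1-t^2}{\sqrt{1+t^2}+\sqrt2\,t}\le1-t.$$
For $\ell\ge2$ it follows that $S_\ell\ge(1-t)\big(\frac12-(\sqrt2-1)t\big)$. This is positive for $t<1$ and zero at $t=1$. Since $\beta_\star(\pi)>0$, we conclude that
$$\alpha_\star P+\beta_\star(Q-s)=\sum_\ell\mu_\ell S_\ell+(2-s)\beta_\star>0\qquad\text{on }(0,\pi].\tag{18}$$

It remains to correct $M_\star$ near $\omega=0$. Let $M_\circ=10-5\lambda-\lambda^{-3}$, a multiplier with $M_\circ(1)=4$. Its functions satisfy $\alpha_\circ\to4$ as $\omega\to0$, and
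$$\beta_\circ=10\sin\tfrac\omega2-5\sin\tfrac{3\omega}2+\sin\tfrac{5\omega}2=16\sin^5\tfrac\omega2\ge0.$$
Since $P\ge c\omega^3$ near $0$, we have $\alpha_\circ P+\beta_\circ(Q-s)\ge c\omega^3$ on some interval $(0,\omega_0]$.

By Lemma 5.1, $M=M_\star+\epsilon M_\circ$ is a multiplier for every $\epsilon>0$, and its function $\beta$ is nonnegative. By (18), it satisfies (11) on $(0,\omega_0]$. By (18) and compactness, it also satisfies (11) on $[\omega_0,\pi]$ when $\epsilon$ is small. Theorems 3.1 and 3.3 now apply.

Both sharpness claims follow from (14). In case 1, its right side equals $2$. For GRPDA it equals $4\psi/(1+\psi)$, which tends to $2$ as $\psi\downarrow1$. ∎

### 5.2 Averages of two iterates

Without monotonicity of the weights, there is no uniform step size.

**Theorem 5.2.** If $w_1+w_2=1$ and $0<w_1\le\frac12$, then $s^*(w)=4w_1$.

*Proof.* The upper bound is (14). For the lower bound, take $M=3-\lambda$ and put $t=\cos\omega$. Then $\beta=\delta^3/2$, and
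$$\operatorname{Re}(MA)=\delta^2\big[w_1(1-t)+w_2(1+t)(3-2t)\big].$$
The bracket is concave in $t$, with values $2w_1$ at $t=-1$ and $2w_2\ge2w_1$ at $t=1$. By (10), $\alpha P+\beta(Q-s)\ge\delta^3(4w_1-s)/2$. So $M$ certifies every positive $s<4w_1$. ∎

## 6 Accelerated weights

We now show that the choice of weights can change the order of the complexity. Let $L\le1$ and $R_0=\operatorname{dist}((x_0,y_0),\mathcal S)$. In this section, all constants $C$ are absolute.

**Assumption 6.1.** For some $\kappa\ge1$, the bound $\operatorname{dist}((x,y),\mathcal S)\le\kappa\operatorname{dist}(0,\mathcal T(x,y))$ holds within distance $7R_0$ of $(x_0,y_0)$.

Such a $\kappa$ exists when $f$ and $g$ are piecewise linear-quadratic [21]. Under this type of bound, the Chambolle–Pock method needs order $\kappa^2\log(1/\varepsilon)$ iterations [22]. For linear programs, restarts reduce this to the optimal order $\kappa\log(1/\varepsilon)$ [23].

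GRPDA also has the quadratic dependence, whatever its parameters. Take $g=0$, $f^*=0$ and $K=\operatorname{diag}(1,1/\kappa)$. By Lemma 4.1, convergence in the first coordinate from all starting points requires $\tau\sigma<4\psi/(1+\psi)$. In the second coordinate, the $2\times2$ map $(z_n,y_{n-1})\mapsto(z_{n+1},y_n)$ then has determinant
$$1-\frac{\tau\sigma}{\psi\kappa^2}>1-\frac2{\kappa^2}.$$
Its spectral radius is therefore at least $1-\mathcal O(\kappa^{-2})$.

Instead, we mix a fast average with a slow one:
$$w_k=\sum_{j=1}^2\mu_ja_j(1-a_j)^{k-1},\qquad a_1=\frac13,\quad a_2=\frac1{3\kappa},\quad\mu_2=\frac1{2\kappa},\quad\mu_1=1-\mu_2.\tag{19}$$
Then $z_n=\mu_1z_n^1+\mu_2z^2_n$, where $z_1^j=x_0$ and $z^j_{n+1}=z^j_n+a_j(x_n-z^j_n)$. So the method stores one more vector than GRPDA. The slow average acts as a regularization with a moving center, a device familiar from learning in games [24].

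**Theorem 6.1.** Under Assumption 6.1, Algorithm 3.1 with the weights (19) satisfies
$$\operatorname{dist}(0,\mathcal T(x_n,y_n))\le CR_0\,e^{-n/(C\kappa)}\qquad(n\ge2).$$

The proof uses two energy inequalities. Put $\theta_j=1-a_j$, $\psi_j=1/\theta_j\le\frac32$ and $\bar\psi=\sum_j\mu_j\psi_j\ge\frac54$. Note that $m=\sum_j\mu_j/a_j\le\frac92$. Write
$$e^j_n=x_n-z_n^j,\qquad e_n=\sum_j\mu_je^j_n,\qquad d_n=x_n-x_{n-1},\qquad h_n=y_n-y_{n-1}.$$
Then $d_n=e_n^j-\theta_je^j_{n-1}$ for $n\ge2$. Since $L\le1$, the form
$$\Gamma(d,h)=\bar\psi\|d\|^2+2\langle Kd,h\rangle+\|h\|^2$$
lies between two absolute positive multiples of $\|d\|^2+\|h\|^2$.

The first inequality is the estimate of [1, Section 3.3], averaged over $j$.

**Lemma 6.1.** For $(\bar x,\bar y)\in\mathcal S$, let $V_n=\sum_j\frac{\mu_j}{a_j}\|z^j_{n+1}-\bar x\|^2+\|y_{n-1}-\bar y\|^2$. For $n\ge1$,
$$V_{n+1}+\sum_j\mu_j\theta_j\|e^j_n\|^2+\Gamma(d_{n+1},h_n)\le V_n.$$

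*Proof.* Convexity gives
$$g(x_n)-g(\bar x)\le\langle u_{n+1},x_{n+1}-\bar x\rangle-\langle u_n,d_{n+1}\rangle,\qquad f^*(y_n)-f^*(\bar y)\le\langle v_n,y_n-\bar y\rangle.$$
Adding these and using $\mathcal L(x_n,\bar y)\ge\mathcal L(\bar x,y_n)$, we get
$$\langle e_{n+1},x_{n+1}-\bar x\rangle-\langle e_n,d_{n+1}\rangle+\langle h_n,y_n-\bar y\rangle+\langle Kd_{n+1},h_n\rangle\le0.$$
Now insert the identities
$$\begin{aligned}
2\langle e^j_{n+1},x_{n+1}-\bar x\rangle&=a_j^{-1}\big(\|z^j_{n+2}-\bar x\|^2-\|z^j_{n+1}-\bar x\|^2\big)+(1+\theta_j)\|e^j_{n+1}\|^2,\\
2\langle e^j_n,d_{n+1}\rangle&=\psi_j\|e^j_{n+1}\|^2-\psi_j\|d_{n+1}\|^2-\theta_j\|e_n^j\|^2,\\
2\langle h_n,y_n-\bar y\rangle&=\|y_n-\bar y\|^2-\|y_{n-1}-\bar y\|^2+\|h_n\|^2,
\end{aligned}$$
and use $1+\theta_j-\psi_j\ge0$. ∎

The second energy controls the residual. Let $\tilde x_1=x_1$ and $\tilde x_n=(\tilde x_{n-1}+x_n)/2$. Put
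$$b_n=x_n-\tilde x_n,\qquad c_n=b_n-b_{n-1},\qquad F^j_n=b_n-a_je^j_n.$$
Then $d_n=2b_n-b_{n-1}=b_n+c_n$ for $n\ge2$. Define the nonnegative quantities
$$T_n=\sum_j\mu_ja_j\|e_n^j\|^2,\qquad U_n=\sum_j\frac{\mu_j\|F^j_n\|^2}{1-2a_j},\qquad B_n=g(\tilde x_n)-g(x_n)+\langle u_n,b_n\rangle.$$

**Lemma 6.2.** For $n\ge2$, the energy $E_n=T_n+U_n+B_n+\Gamma(c_n,h_{n-1})$ satisfies
$$E_{n+1}+B_{n+1}+2U_{n+1}+\Gamma(c_n,h_{n-1}-h_n)\le E_n.$$

*Proof.* From $2g(\tilde x_n)\le g(\tilde x_{n-1})+g(x_n)$ and $g(x_{n-1})-g(x_n)\le-\langle u_{n-1},d_n\rangle$ we obtain
$$2B_n-B_{n-1}\le2\langle u_n-u_{n-1},b_n\rangle.\tag{20}$$
Add (20) at index $n+1$ to $0\le2\langle v_n-v_{n-1},h_n\rangle$. Since $d_n-b_{n+1}=c_n-c_{n+1}$, the result is
$$2B_{n+1}-B_n+2\langle e_{n+1}-e_n,b_{n+1}\rangle+2\langle h_n-h_{n-1},h_n\rangle+2\langle K(c_{n+1}-c_n),h_n\rangle\le0.\tag{21}$$

The relation $e^j_{n+1}-\theta_je^j_n=2b_{n+1}-b_n$ gives
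$$(1-2a_j)(e^j_{n+1}-e^j_n)=2F^j_{n+1}-F^j_n,\qquad(1-2a_j)c_{n+1}=F^j_{n+1}-\theta_jF^j_n.$$
Substituting $b_{n+1}=a_je^j_{n+1}+F^j_{n+1}$ and expanding, we find
$$2\langle e^j_{n+1}-e^j_n,b_{n+1}\rangle=a_j\big(\|e^j_{n+1}\|^2-\|e^j_n\|^2\big)+\frac{(2+\psi_j)\|F^j_{n+1}\|^2-\|F^j_n\|^2}{1-2a_j}+\psi_j\|c_{n+1}\|^2.$$
Averaging over $j$ gives
$$2\langle e_{n+1}-e_n,b_{n+1}\rangle\ge T_{n+1}-T_n+3U_{n+1}-U_n+\bar\psi\|c_{n+1}\|^2.$$
Finally, the sum of $\bar\psi\|c_{n+1}\|^2$ and the last two terms of (21) equals
$$\Gamma(c_{n+1},h_n)-\Gamma(c_n,h_{n-1})+\Gamma(c_n,h_{n-1}-h_n).$$
Inserting these two relations in (21) proves the lemma. ∎

*Proof of Theorem 6.1.* First let $(\bar x,\bar y)$ be the saddle point nearest to $(x_0,y_0)$. Nonexpansiveness of $\operatorname{Prox}_g$ gives $\|x_1-\bar x\|^2\le2R_0^2$, and hence $V_1\le(m+2)R_0^2$. Since $x_n=z^j_{n+1}+\theta_je_n^j$, Lemma 6.1 gives
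$$\|x_n-\bar x\|^2+\|y_n-\bar y\|^2\le2V_n+2(V_n-V_{n+1})+V_{n+1}\le4V_1\le26R_0^2.$$
So Assumption 6.1 applies to every iterate.

We have $B_1=0$ and $b_2=c_2=d_2/2$. Lemma 6.1 and (20) thus give $E_2\le CV_1\le CR_0^2$. Also $\|e_n\|^2\le mT_n$ and $\|h_n\|^2\le CE_{n+1}\le CE_n$. By (7),
$$\|r_n\|^2\le CE_n\qquad(n\ge2).\tag{22}$$

Now fix $N\ge2$, and let $(\bar x,\bar y)$ be the saddle point nearest to $(x_N,y_N)$. The error bound, (22) and $\|e^j_N\|^2\le6\kappa^2T_N$ give $V_N\le C\kappa^2E_N$. Summing the inequalities of the two lemmas, we get
$$\sum_{n\ge N}\big(U_n+B_n+\|c_n\|^2\big)\le CE_N,\qquad\sum_{n\ge N}\mu_2\|e^2_n\|^2\le C\kappa^2E_N.$$
Use successively $b_n=F_n^2+a_2e^2_n$, $e_n^1=3(b_n-F^1_n)$ and $d_n=b_n+c_n$. With the values in (19), this yields
$$\sum_{n\ge N}\big(\|b_n\|^2+T_n+\|e_n\|^2+\|d_n\|^2\big)\le C\kappa E_N.\tag{23}$$

It remains to sum $\|h_n\|^2$. Put $\mathcal L_n=\mathcal L(x_n,y_n)$. The subgradient inequalities for $v_n$ and $u_{n-1}$ give
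$$\|h_n\|^2\le\mathcal L_n-\mathcal L(x_n,y_{n-1})\le\mathcal L_n-\mathcal L_{n-1}+\langle e_{n-1}-K^\top h_{n-1},d_n\rangle.\tag{24}$$
The last inner product is at most $\frac12\|h_{n-1}\|^2+\frac12\|e_{n-1}\|^2+\|d_n\|^2$. By (7) and convexity, for $n\ge N$ the number $\mathcal L_n$ differs from the saddle value by at most
$$\|r_n\|\operatorname{dist}((x_n,y_n),\mathcal S)\le C\kappa E_N.$$
Summing (24) over $n>N$ and using (23) therefore gives $\sum_{n\ge N-1}\|h_n\|^2\le C\kappa E_N$.

Altogether, $\sum_{n\ge N}E_n\le C\kappa E_N$ for every $N\ge2$. Since $E_n$ is nonincreasing, it is halved within every $\lceil2C\kappa\rceil$ iterations. The theorem follows from (22) and $E_2\le CR_0^2$. ∎

## 7 Conclusions

Neither the golden ratio nor geometric weights are needed to stabilize the Arrow–Hurwicz method. A fixed convex combination of the trajectory does so exactly when it has finite mean, is aperiodic, and is not concentrated on the last iterate. All nonincreasing combinations of this kind share the step size condition $\tau\sigma L^2<2$, and no larger constant serves the whole class. Under an error bound, a mixture of two geometric averages improves the dependence on $\kappa$ from quadratic to linear.

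Two limitations remain. We determine the exact value of $s^*(w)$, when it is positive, only for the weights in Theorem 5.1(1) and Theorem 5.2. Also, the weights (19) require an upper bound on the error bound constant. It would be useful to choose the slow average adaptively.
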